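# Recovering the Common Eigenvectors of a Large Dynamic Covariance Matrix from Three Market States

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvectors in the bulk of a static covariance matrix cannot be estimated when the sample size is proportional to the number $p$ of assets. We show that a conditioning variable can remove this obstacle. We consider a dynamic covariance matrix with fixed unknown eigenvectors and bounded stochastic eigenvalues, which are independent across components and independent of the price shocks. Prices are observed synchronously at high frequency, with isotropic Gaussian errors. Let $M$ be the effective sample size, and suppose that the volatility levels of each component in $r$ market states have a bounded joint density. We prove that the minimax mean squared error per eigenvector is of order $p/\sqrt M$ for $r=1$, $p\log M/M$ for $r=2$, and $p/M$ for $r=3$, each capped at one. No bounded volatility pattern permits a rate better than $p/M$. The rates are attained in polynomial time by combining the state-specific covariance estimates into one quaternion matrix. With three states, the dynamic covariance matrix is then estimated with error $p/M$ plus the error of a univariate problem. When the components are identically distributed, the same bound holds for the excess risk of the minimum-variance portfolio.

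**Keywords:** Common principal components; Dynamic covariance estimation; High-frequency data; Joint diagonalization; Minimax rate; Minimum-variance portfolio.

## 1 Introduction

Most of the parameters of a large covariance matrix lie in its eigenvectors. A few dominant eigenvectors can be estimated well, but those in the bulk of the spectrum belong to eigenvalues about $1/p$ apart. When the sample size is proportional to $p$, a bulk sample eigenvector is spread over many population eigenvectors; see Ledoit and Péché (2011). Nonlinear shrinkage therefore corrects only the eigenvalues (Ledoit and Wolf, 2017).

Covariance matrices also move with market conditions. Chen and Leng (2016) estimate them by kernel smoothing over a conditioning variable. Jiang, Liu and Tang (2024) do so with noisy high-frequency data, using the VIX as the leading example. In this literature the dynamics are a cost, because the estimate at a given state discards the days spent in other states.

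We ask whether the dynamics can instead be a resource. If the principal components stay fixed while their variances respond differently to the state, then components with nearly equal variances in one state may be distinguishable in another. This is the common principal components model of Flury (1984), used for volatility by Hetland et al. (2023). Changing variances are well known to provide identification (Pham and Cardoso, 2001; Rigobon, 2003). The quantitative guarantees that we know of either keep $p$ fixed or need a perturbation that vanishes as $p$ grows; see Cardoso (1994), Kuleshov et al. (2015), and He and Kressner (2024). They do not cover a sample size proportional to $p$, where the sampling error has constant operator norm and dwarfs the spacing between components.

Our main result covers this regime. With $N$ days, $n$ returns per day and a fixed positive noise level, the effective sample size is $M\asymp N\sqrt n$. Under the conditions of Section 4.1, the answer depends on the number $r$ of states in which the volatility levels vary freely across components.

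| States | Minimax error per eigenvector, capped at one | Consistent estimation is possible if and only if |
|---|---|---|
| $r=1$ | $p/\sqrt M$ | $M/p^2\to\infty$ |
| $r=2$ | $p\log M/M$ | $M/(p\log p)\to\infty$ |
| $r=3$ | $p/M$ | $M/p\to\infty$ |

Thus three ranges of a scalar index can reduce the required number of days by a factor of $p$, and further states cannot improve the rate. The bounds hold in finite samples and require no sparsity. Once the eigenvectors are recovered, estimating the dynamic covariance reduces to $p$ univariate problems. This remains effective for a state that has been observed on only one day.

The estimator runs in polynomial time and needs no initial value. By comparison, in independent component analysis without a conditioning variable, a linear sample size suffices in principle, but low-degree polynomial methods need a quadratic one (Auddy and Yuan, 2023).

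Several ideas come from mathematical physics. Our quaternion matrix is a form of the Clifford operator that Loring (2015) uses for almost commuting matrices. The stability of three-dimensional Dirac operators under weak disorder goes back to Fradkin (1986). Our resolvent bounds adapt the averaging arguments of Wegner (1981) and Aizenman and Molchanov (1993). The key observation is that three-dimensional disorder makes *second* moments of the resolvent finite, and these can absorb dense sampling noise. Lee and Schnelli (2016) prove a related localization at the spectral edge of a single matrix. Our lower bound follows the pattern of Mermin and Wagner (1966).

Section 2 describes the model and the estimator, and Section 3 the portfolio. Section 4 states the results, and Section 5 discusses their limits. The Appendix contains the proofs.

## 2 Dynamic covariance modeling with common eigenvectors

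### 2.1 Overview

Time is measured in days. The log-prices follow
$$dX_t=O\,\mathrm{diag}(\sigma_{1,t},\dots,\sigma_{p,t})\,dB_t, \tag{1}$$
where $B$ is a standard Brownian motion in $\mathbb R^p$ and $O=(o_1,\dots,o_p)$ is an unknown orthogonal matrix. The spot covariance is $\Sigma_t=O\,\mathrm{diag}(\sigma_{i,t}^2)O'$, and the integrated covariance matrix (ICM) of day $k$ is $\overline\Sigma_k=\int_{k-1}^k\Sigma_t\,dt$.

Day $k$ has an observed state $U_k\in\mathbb R^d$. The target of Jiang et al. (2024) is the conditional mean of the ICM given $U_k=u$. Under (1) it has the form
$$\Sigma(u)=O\,\mathrm{diag}\{s_1(u),\dots,s_p(u)\}O'. \tag{2}$$

The data are the within-day increments of
$$Y_{k,s}=X_{k-1+s/n}+\epsilon_{k,s},\qquad s=0,\dots,n,\quad k=1,\dots,N,$$
where the errors are independent $N(0,\omega^2I_p)$ vectors and $\omega\ge0$ is known. As in Gloter and Jacod (2001), we pass to sine coefficients:
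$$x_{k,q}=\sqrt{\frac{2n}{n+1}}\sum_{s=1}^n\sin\Big(\frac{\pi qs}{n+1}\Big)(Y_{k,s}-Y_{k,s-1}),\qquad q=1,\dots,n.$$
The errors add $\nu_qI_p$ to the covariance of $x_{k,q}$, where $\nu_q=4n\omega^2\sin^2\{\pi q/(2n+2)\}$. Put
$$m=\min\{n,\lfloor\sqrt n/(\pi\omega)\rfloor\},\qquad M=Nm,$$
so that $\nu_q\le1$ for $q\le m$.

### 2.2 Recovering $O$

Choose $r\in\{1,2,3\}$ disjoint sets of states $\Omega_1,\dots,\Omega_r$, such as low, medium and high values of the VIX. Let $\mathcal D_j$ be the set of odd-numbered days with $U_k\in\Omega_j$, and define
$$S_j=\frac1{m|\mathcal D_j|}\sum_{k\in\mathcal D_j}\sum_{q\le m}x_{k,q}x_{k,q}'.$$
This is a state-localized covariance estimate with a box kernel. Its noise bias is a multiple of the identity and need not be removed.

Let $\iota_1,\iota_2,\iota_3$ be the imaginary quaternion units, and identify $z\in\mathbb R^r$ with $\sum_jz_j\iota_j$. A star denotes the conjugate transpose, and $\mathrm{Re}$ is taken entrywise. With $\eta=M^{-1/\max(r,2)}$, define
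$$Q=\sum_{j\le r}\iota_jS_j,\qquad G(z)=\{Q+(\eta-z)I_p\}^{-1},\qquad A(z)=\eta^2\,\mathrm{Re}\{G(z)^*G(z)\}. \tag{3}$$
The inverse exists because $Q-zI_p$ is skew-Hermitian. The matrix $A(z)$ is real and symmetric, with eigenvalues in $[0,1]$. The estimator $\widehat O$ is computed in three steps.

1. Visit every $z\in(\eta/100)\mathbb Z^r$ with $|z|\le\|Q\|+\eta$. If the two largest eigenvalues of $A(z)$ differ by at least $1/2$, record a leading unit eigenvector as a *candidate*.
2. Go through the candidates in a fixed order. Retain a candidate if its inner product with every previously retained vector is at most $1/2$ in absolute value.
3. Form a matrix from the first $p$ retained vectors, adding zero columns if there are fewer. Let $\widehat O$ be a nearest orthogonal matrix in Frobenius norm.

Ties are broken equivariantly, for instance by working in a uniformly random basis. When $\|Q\|$ is bounded, these steps take $O(Mp^3)$ arithmetic operations.

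Informally, component $i$ has a signature in $\mathbb R^r$, given by its variances in the $r$ states. Sampling noise mixes two components whose signatures are at distance $s$ by a squared amount of order $1/(Ms^2)$. The function $s^{-2}$ is integrable near zero in three dimensions, but not in one or two. The quaternions let a single resolvent respond to distance in all three directions.

### 2.3 Estimating $\Sigma(u)$

Let $\Sigma=O\,\mathrm{diag}(s_i)O'$ be a target such as $\Sigma(u)$ or $\overline\Sigma_k$, with eigenvalues in $[1,\kappa^2]$. Let $\check\Sigma$ be any pilot estimate computed from the even-numbered days, for example the kernel estimator of Jiang et al. (2024). We use it only to estimate $p$ variances:
$$\widehat\Sigma=\widehat O\,\mathrm{diag}(\hat s_i)\,\widehat O',\qquad \hat s_i=\min\{\kappa^2,\max(1,\hat o_i'\check\Sigma\hat o_i)\}. \tag{4}$$

## 3 Portfolio analysis

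A portfolio $w$ with $w'\mathbf 1=1$ has risk $R(w)=w'\Sigma w$. The minimum-variance portfolio and its estimate are
$$w^*=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad \widehat w=\frac{\widehat\Sigma^{-1}\mathbf 1}{\mathbf 1'\widehat\Sigma^{-1}\mathbf 1}.$$
The matrix (4) is positive definite, and we impose no penalty on the weights. Since $R(w^*)$ is of order $1/p$, we measure performance by the relative excess risk $R(\widehat w)/R(w^*)-1$.

## 4 Theory

### 4.1 Conditions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{off}(\cdot)$ for the off-diagonal part of a matrix. The states are treated as fixed. Common volatility factors are allowed if the conditions hold given their paths. Fix $\kappa\ge2$. The positive constants $c,C,c_0,\dots$ depend only on $\kappa$.

**(C1)** We have $p\ge2$, $m\ge1$ and $M\ge3$. Let $\mathcal V_i$ collect the variables that describe the volatility of component $i$, and let $\mathcal V=(\mathcal V_1,\dots,\mathcal V_p)$. Then $\mathcal V$, $B$ and the errors are mutually independent, and $1\le\sigma_{i,t}\le\kappa$.

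**(C2)** For each $j\le r$, $|\mathcal D_j|\ge N/\kappa$.

**(C3)** The $\mathcal V_i$ are independent. On days with $U_k\in\Omega_j$,
$$\sigma_{i,t}=\alpha_{i,t}+\theta_{ij}\beta_{i,t},$$
where the processes $\alpha_i,\beta_i$ satisfy $\alpha_i\ge1$, $\beta_i\ge1/\kappa$ and $\alpha_i+\beta_i\le\kappa$. Given $(\alpha_i,\beta_i)$, the vector $\theta_i\in[0,1]^r$ has a density bounded by $\kappa$.

Condition (C3) is a random-effects assumption. The vector $\theta_i$ is a permanent feature of component $i$ that describes its response to the states, and it is held fixed in the conditional mean (2). The processes $\alpha_i$ and $\beta_i$ may be stochastic, discontinuous and nonstationary. The simplest example is
$$\sigma_{i,t}=1+\sum_{j\le r}\theta_{ij}\phi_j(U_k)\quad\text{on day }k,\qquad \theta_i\ \text{independent and uniform on }[0,1]^r, \tag{5}$$
where $\phi_j\ge0$, $\sum_j\phi_j\le1$, and $\phi_j=1$ on $\Omega_j$. With $r=1$ and $\phi_1\equiv1$, this is a static covariance model.

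### 4.2 Theoretical results for the eigenvectors

Eigenvectors are defined up to order and sign. We therefore use the loss
$$L(\widehat O,O)=\min_\Pi\ p^{-1}\|\widehat O-O\Pi\|_F^2\in[0,2],$$
where $\Pi$ ranges over signed permutation matrices. Define
$$\rho_1=\sqrt M,\qquad\rho_2=\log M,\qquad\rho_3=1,\qquad\gamma_r=p\rho_r/M.$$

The first proposition shows that the matrices $A(z)$ are nearly diagonal in the true basis.

**Proposition 1.** *Under (C1)–(C3), if $\gamma_r\le c_0$, then for every $z\in\mathbb R^r$,*
$$\mathbb E\|\mathrm{off}\{O'A(z)O\}\|_F^2\le C\gamma_r\,p\,\eta^r.$$

The second shows that almost every component is isolated by some $A(z)$.

**Proposition 2.** *Under the same assumptions, for each $i$, with probability at least $1-C\gamma_r$ some point $z$ visited in Step 1 satisfies $\|A(z)-o_io_i'\|\le1/10$.*

Together they give the main result.

**Theorem 1.** *Under (C1)–(C3), for every orthogonal $O$,*
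$$\mathbb E\,L(\widehat O,O)\le C\gamma_r.$$
*In particular, the error is at most $Cp/M$ when $r=3$.*

The lower bound holds even for estimators that know all the volatility paths.

**Theorem 2.** *Assume (C1), let the volatility paths be nonrandom, and let $O$ be uniformly distributed. Put*
$$d_{il}=\sup_t|\sigma_{i,t}^2-\sigma_{l,t}^2|,\qquad H_i=\sum_{l\ne i}\frac1{1+5Md_{il}^2}.$$

*(i) Every orthogonal-valued estimator $\widetilde O$ satisfies*
$$\mathbb EL(\widetilde O,O)\ge\frac1{64p}\sum_i\min(1,H_i)\quad\text{and}\quad \mathbb EL(\widetilde O,O)\ge2-\frac2p\sum_i\min\{1,(8/H_i)^{1/8}\}.$$

*(ii) For fixed $s_1,\dots,s_p$ with mean $\bar s$, every estimator $\widetilde\Sigma$ of $\Sigma=O\,\mathrm{diag}(s_i)O'$ satisfies*
$$p^{-1}\mathbb E\|\widetilde\Sigma-\Sigma\|_F^2\ge\frac{p^{-1}\sum_i(s_i-\bar s)^2}{1+5\kappa^4M/(2p)}.$$

Since $d_{il}\le\kappa^2$, part (i) gives an error of at least $c\min(1,p/M)$ for every volatility pattern.

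**Corollary 1.** *Under (C2),*
$$c\min(1,\gamma_r)\le\inf_{\widetilde O}\ \sup\ \mathbb EL(\widetilde O,O)\le C\min(1,\gamma_r),$$
*where the supremum is over $O$ and all volatility laws satisfying (C1) and (C3). The lower bound already holds in model (5). In that model, if $\gamma_r\to\infty$, the minimax risk tends to its largest possible value, $2$.*

In model (5) with $r=3$, the days in any single set $\Omega_j$ follow the model with $r=1$. A method that uses only those days therefore needs $M\gg p^2$ for consistency. The gain in Theorem 1 comes from using the states jointly.

### 4.3 Theoretical results on covariance and portfolio estimation

Let each eigenvalue $s_i\in[1,\kappa^2]$ of the target be a function of $\mathcal V_i$. Define
$$\Delta=\mathbb E\sup_{\|v\|=1}\mathbb E\big[\{v'(\check\Sigma-\Sigma)v\}^2\mid\mathcal V\big].$$
The supremum lies outside the conditional expectation. Thus $\Delta$ measures the pilot's error for the variance of one fixed portfolio, which is a univariate problem.

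**Theorem 3.** *Assume (C1)–(C3), and let $O$ be any orthogonal matrix.*

*(i) We have $p^{-1}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le C(\gamma_r+\Delta)$.*

*(ii) If the pairs $(\mathcal V_i,s_i)$ are identically distributed and the pilot is orthogonally equivariant, then*
$$\mathbb E\{R(\widehat w)/R(w^*)-1\}\le C(\gamma_r+\Delta).$$

For explicit rates, put $\check\Sigma_k=m^{-1}\sum_{q\le m}(x_{k,q}x_{k,q}'-\nu_qI_p)$.

**Corollary 2.** *Assume (C1)–(C3) with $r=3$.*

*(i) For an even day $k$, take $\Sigma=\overline\Sigma_k$ and $\check\Sigma=\check\Sigma_k$. Then the bounds of Theorem 3 are at most*
$$C\Big(\frac p{Nm}+\frac1m\Big).$$

*(ii) Suppose that $\Sigma_t=\Sigma(U_k)$ on day $k$, and that the functions $s_i(\cdot)$ have Hessians bounded by $\kappa$ in operator norm. Take $\Sigma=\Sigma(u)$ and $\check\Sigma=\sum_kw_k\check\Sigma_k$. Let the weights be supported on even days with $\|U_k-u\|\le h$, and let them have the usual local linear properties*
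$$\sum_kw_k=1,\quad\sum_kw_k(U_k-u)=0,\quad\sum_k|w_k|\le\kappa,\quad\sum_kw_k^2\le\frac{\kappa}{Nh^d}.$$
*Then the bounds of Theorem 3 are at most*
$$C\Big(\frac pM+h^4+\frac1{Mh^d}\Big).$$

Part (i) recovers the ICM of a single day even when $p\gg m$. In part (ii), the kernel smoother alone has a variance term of order $p/(Mh^d)$ in the same loss, so the cost of dimension multiplies the cost of localization. For (4) the two costs add. By Theorem 2(ii), the term $p/M$ cannot be avoided when the eigenvalues are dispersed.

## 5 Discussion

In the model studied here, a conditioning variable does more than indicate which past days resemble the present. It separates principal components that a static analysis cannot tell apart. For this purpose, what matters is that the components respond to it in at least three distinct ways.

The results have limits. The eigenvectors must be exactly common, and bounded eigenvalues exclude pervasive factors. Leverage, asynchronous trading and anisotropic errors are not covered. The loss averages over components, so a small fraction may be missed. The constants are not optimized, and we report no numerical evidence on the sample sizes at which the gains appear.

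## Appendix: Proofs

### A.1 Preliminaries

Let $F$ be the symmetric orthogonal matrix with entries $\sqrt{2/(n+1)}\sin\{\pi qs/(n+1)\}$. It diagonalizes the covariance of the differenced errors. Given $\mathcal V$, the vectors $(o_i'x_{k,q})_{q\le n}$ are independent over $(k,i)$ and centered Gaussian, with covariance
$$F\,\mathrm{diag}_s\Big(n\int_{k-1+(s-1)/n}^{k-1+s/n}\sigma_{i,t}^2\,dt\Big)F+\mathrm{diag}(\nu_q). \tag{A.1}$$
Since $\nu_q\ge\omega^2q^2/n$, comparison with an integral gives
$$\sum_{q\le n}(1+\nu_q)^{-2}\le\min\{n,\pi\sqrt n/(4\omega)\}\le5m. \tag{A.2}$$

Through Section A.5 we take $O=I_p$, by equivariance. We write $\rho=\rho_r$ and $\gamma=\gamma_r$, and assume $\gamma\le c_0\le1$. Then
$$p\le M,\qquad M\eta^2\ge1,\qquad M\eta^r\ge1,\qquad p\eta^r\le\gamma.$$

Let $\xi_i$ stack the $i$th coordinates of the $x_{k,q}$ used in $S_1,\dots,S_r$, and let $\Xi$ have rows $\xi_i'$. These rows are independent. We have $Q=\Xi W\Xi'$, where $W$ is diagonal with entries $\iota_j/(m|\mathcal D_j|)$. Hence $\|W\|\le\kappa/M$ and $\|W\|_F^2\le C/M$.

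Put $\Lambda=M\|W\|^2\|\Xi\|^2$. Given $\mathcal V$, each row is Gaussian with covariance of norm at most $\kappa^2+1$. The standard net bound gives $P(\|\Xi\|>C\sqrt M+Ct)\le e^{-t^2}$, so for some $C_0\ge1$,
$$\mathbb E\big[\Lambda^2\,1\{\Lambda>C_0\}\big]\le Ce^{-M}. \tag{A.3}$$
Every resolvent below has norm at most $1/\eta\le\sqrt M$. Factors $\Lambda$ and $\Lambda^2$ may therefore be replaced by constants in our expectations, at an additive cost $CM^{-10}$.

For $I\subset\{1,\dots,p\}$, let $\Xi_I$ contain the rows in $I$, and let $G_I$ be the resolvent (3) of $\Xi_IW\Xi_I'$. It satisfies $G_I^*G_I=G_IG_I^*$ and $G_I+G_I^*=2\eta G_I^*G_I$. For $i\in I$ and $J=I\setminus\{i\}$, define
$$b=\Xi_JW\xi_i,\qquad h=b^*G_Jb,\qquad T=\|G_Jb\|^2=\|G_J^*b\|^2,\qquad T_2=\|G_J^*G_Jb\|^2.$$
List coordinate $i$ first, and pad $G_J$ with zeros. Block inversion gives
$$G_I=G_J+\psi g\tilde\psi^*,\qquad g^{-1}=\eta+Q_{ii}-z+h,\qquad\psi=\begin{pmatrix}1\\-G_Jb\end{pmatrix},\qquad\tilde\psi=\begin{pmatrix}1\\G_J^*b\end{pmatrix}. \tag{A.4}$$
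Since $\mathrm{Re}\,h=\eta T$, we have $\mathrm{Re}(g^{-1})=\eta(1+T)$. Column $i$ of $G_I$ is $\psi g$. Consequently,
$$D_{i,I}:=|g|(1+T)\le1/\eta,\qquad\|G_I\|_F^2\le\sum_{i\in I}D_{i,I}^2. \tag{A.5}$$
Column $i$ of $G_I^*G_I$ is $G_J^*\psi g+\tilde\psi|g|^2(1+T)$. Its diagonal entry is $|g|^2(1+T)$, and its other entries have total squared modulus at most
$$2|g|^2T_2+2|g|^4(1+T)^2T. \tag{A.6}$$

### A.2 Two lemmas

In both lemmas we fix $z$, an index set $J$, and a number $V\ge1$ such that
$$\mathbb ED_{l,J}^2\le V\ \text{ for all }l\in J,\qquad\delta:=pV/M\le1. \tag{A.7}$$
The constants do not depend on $V$.

**Lemma A.1.** *Let $\zeta,\tilde\zeta$ be jointly Gaussian centered real vectors, independent of $\Xi_J$, with covariance matrices of norm at most $\kappa^2+1$. Put $b=\Xi_JW\zeta$ and $\tilde b=\Xi_JW\tilde\zeta$. Then*
$$\mathbb E\|G_Jb\|^2+\mathbb E\|G_Jb\|^4+\mathbb E|b^*G_J\tilde b|\le C\delta,\qquad\mathrm{Var}(b^*G_J\tilde b)\le C\delta/M.$$

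*Proof.* Given $\Xi_J$, the mean of $\|G_Jb\|^2$ is at most $C\Lambda\|G_J\|_F^2/M$. By (A.5) and (A.7), $\mathbb E\|G_Jb\|^2\le C\delta$. Also $\mathbb E\|b\|^2\le Cp/M\le C\delta$, so Cauchy–Schwarz bounds $\mathbb E|b^*G_J\tilde b|$.

Write $b^*G_J\tilde b=\zeta'K_J\tilde\zeta$, where $K_J=W^*\Xi_J'G_J\Xi_JW$. Its conditional variance given $\Xi_J$ is at most
$$C\|K_J\|_F^2\le C\Lambda^2\|G_J\|_F^2/M^2,$$
which has mean at most $C\delta/M$. Its conditional mean is $f_J=\sum_{s,t}\Gamma_{st}(K_J)_{st}$, where $\Gamma=\mathbb E\zeta\tilde\zeta'$ has bounded norm. Applying (A.4) to $l\in J$ gives
$$K_J-K_{J\setminus\{l\}}=(W^*\Xi_J'\psi)\,g\,(W^*\Xi_J'\tilde\psi)^*.$$
Hence $|f_J-f_{J\setminus\{l\}}|\le C\Lambda D_{l,J}/M$. The Efron–Stein inequality over the independent rows gives $\mathrm{Var}(f_J)\le CpV/M^2=C\delta/M$. This proves the variance bound.

Finally, $\|G_Jb\|^2=\eta^{-1}\mathrm{Re}(b^*G_Jb)$ has variance at most $C\delta/(M\eta^2)\le C\delta$, which bounds the fourth moment. ∎

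**Lemma A.2.** *Suppose also that $\delta\le\delta_0$, a small constant. Let $i\notin J$ and $I=J\cup\{i\}$. There are a $\sigma$-field $\mathcal H$, an event $\mathcal E\in\mathcal H$, and $\mathcal H$-measurable variables $\bar T\ge T$ and $\bar T_2\ge T_2$ such that*
$$P(\mathcal E^c)\le\frac{C\delta}M,\qquad\mathbb E(\bar T+\bar T^2)\le C\delta,\qquad\mathbb E\bar T_2\le\frac CM\big(1+\mathbb E\|G_J^*G_J\|_F^2\big).$$
*Moreover, on $\mathcal E$,*
$$\mathbb E(|g|^2\mid\mathcal H)\le C\rho,\qquad\mathbb E\{|g|^4(1+T)^2\mid\mathcal H\}\le C\eta^{r-4}(1+\bar T).$$

*Proof.* By (C3), $\xi_i=\xi(\theta_i)$, where $\xi(\theta)=\sum_{j=0}^r\theta_j\xi^j$ and $\theta_0=1$. Here $\xi^0$ comes from $\alpha_i$ and the errors, and $\xi^j$ comes from $\beta_i$ on the days in $\mathcal D_j$. Given $(\alpha_i,\beta_i)$, these vectors satisfy the assumptions of Lemma A.1.

Let $\mathcal H$ be generated by $\Xi_J,\alpha_i,\beta_i,\xi^0,\dots,\xi^r$. Given $\mathcal H$, the vector $\theta_i$ still has density at most $\kappa$. Put $b^j=\Xi_JW\xi^j$ and
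$$\bar T=4\sum_{j=0}^r\|G_Jb^j\|^2,\qquad\bar T_2=4\sum_{j=0}^r\|G_J^*G_Jb^j\|^2.$$
Lemma A.1 bounds the moments of $\bar T$. The first step of its proof, with $G_J^*G_J$ in place of $G_J$, bounds $\mathbb E\bar T_2$.

The imaginary part of $g^{-1}$ is $\Phi(\theta_i)$, where
$$\Phi(\theta)=-z+\sum_{j,j'=0}^r\theta_j\theta_{j'}\big\{(\xi^j)'W\xi^{j'}+\mathrm{Im}\,(b^j)^*G_Jb^{j'}\big\}.$$
Let $\Phi_0(\theta)=\mathbb E\{\xi(\theta)'W\xi(\theta)\mid\alpha_i,\beta_i\}$. By (A.1), its $j$th coordinate is a constant plus a weighted average of $(\alpha_{i,t}+\theta_j\beta_{i,t})^2$ over $t$. Thus
$$|\Phi_0(\theta)-\Phi_0(\theta')|\ge(2/\kappa)|\theta-\theta'|\qquad\text{on }[0,1]^r.$$

Let $\mathcal E$ be the event that all the quantities
$$(\xi^j)'W\xi^{j'}-\mathbb E\{(\xi^j)'W\xi^{j'}\mid\alpha_i,\beta_i\}\qquad\text{and}\qquad(b^j)^*G_Jb^{j'}$$
have modulus at most $c_1$. We choose $c_1$ so that, on $\mathcal E$, the map $\Phi-\Phi_0$ is $1/\kappa$-Lipschitz on $[0,1]^r$. Quantities of the first kind have fourth moment at most $C\|W\|_F^4\le C/M^2$. For the second kind, Lemma A.1 and Chebyshev's inequality apply once $C\delta_0\le c_1/2$. Hence $P(\mathcal E^c)\le C/M^2+C\delta/M\le C\delta/M$.

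On $\mathcal E$, the set $\{\theta\in[0,1]^r:|\Phi(\theta)|\le s\}$ has diameter at most $2\kappa s$. Therefore
$$P\{|\Phi(\theta_i)|\le s\mid\mathcal H\}\le C\min(s^r,1). \tag{A.8}$$
Since $|g|^{-2}=\eta^2(1+T)^2+|\Phi(\theta_i)|^2$, it follows that
$$\mathbb E(|g|^2\mid\mathcal H)\le C\int_0^\infty\frac{s\min(s^r,1)}{(\eta^2+s^2)^2}\,ds\le C\rho.$$
The same identity gives
$$|g|^4(1+T)^2\le\min\{\eta^{-4},\ \eta^{-2}|\Phi|^{-2},\ (1+\bar T)^2|\Phi|^{-4}\}.$$
Split according to $|\Phi|\le\eta$ or $2^a\eta<|\Phi|\le2^{a+1}\eta$, $a\ge0$. By (A.8) and $r\le3$, the conditional mean is at most
$$C\eta^{r-4}\Big[1+\sum_{a\ge0}\min\{2^a,(1+\bar T)^22^{-a}\}\Big]\le C\eta^{r-4}(1+\bar T).\qquad∎$$

### A.3 Proof of Proposition 1

Under the assumptions of Lemma A.2, that lemma and (A.5) give
$$\mathbb ED_{i,I}^2\le C\rho\,\mathbb E(1+\bar T)^2+\eta^{-2}P(\mathcal E^c)\le C_1\rho,$$
where $C_1\ge1$ does not depend on $V$. Take $V=C_1\rho$, so that $\delta=C_1\gamma$, and choose $c_0\le\delta_0/C_1$. Condition (A.7) holds for the empty set. By induction on $|J|$, it holds for every $J$ and every $z$.

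Fix $z$, and let $\mathcal F=\max_I\mathbb E\|G_I^*G_I\|_F^2$, which is finite. Each column of $G_I^*G_I$ has squared norm at most $\eta^{-4}$. The event $\mathcal E^c$ therefore contributes at most $C\gamma\eta^{-4}/M\le C\gamma\eta^{r-4}$ per column. On $\mathcal E$ we use (A.6) and Lemma A.2. Summing over the columns gives
$$\mathbb E\|\mathrm{off}(G_I^*G_I)\|_F^2\le C\gamma(1+\mathcal F)+C\gamma p\eta^{r-4}. \tag{A.9}$$
In the same way, the diagonal entries contribute at most $Cp\eta^{r-4}$. Thus $\mathcal F\le C\gamma\mathcal F+Cp\eta^{r-4}$. For small $c_0$,
$$\mathcal F\le Cp\eta^{r-4}. \tag{A.10}$$
Substituting (A.10) into (A.9) and multiplying by $\eta^4$ proves the proposition. ∎

### A.4 Proof of Proposition 2

Condition on $\mathcal V_i$, and let $J$ contain all the other indices. The law of $\Xi_J$ is unchanged, so Lemma A.1 and (A.10) still apply to $J$.

First, $\mathrm{Im}\,h(z)\in\mathbb R^r$ for $z\in\mathbb R^r$. This is immediate for $r=1$ and $r=3$. For $r=2$, entrywise conjugation by $\iota_3$ sends $b$ to $-b$ and $G_J$ to $G_J^*$. It therefore sends $h$ to $\bar h$, so the $\iota_3$-coordinate of $h$ vanishes.

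The function $z\mapsto\mathbb Eh(z)$ is continuous and bounded. By Brouwer's theorem there is a nonrandom $z_0\in\mathbb R^r$ with
$$z_0=\mathbb EQ_{ii}+\mathrm{Im}\,\mathbb Eh(z_0).$$
Let $z$ be a lattice point nearest to $z_0+Q_{ii}-\mathbb EQ_{ii}$; the rounding error is below $0.0087\eta$. Put $Z=2+|Q_{ii}-\mathbb EQ_{ii}|/\eta$. Then $1+|z-z_0|/\eta\le Z$, $\mathbb EZ^4\le C$, and $Z$ is independent of $\Xi_J$. The resolvent identity
$$G_J(z)=G_J(z_0)+G_J(z)(z-z_0)G_J(z_0)$$
gives
$$\|G_J(z)\|\le Z\|G_J(z_0)\|,\qquad T(z)\le Z^2T(z_0),\qquad|h(z)-h(z_0)|\le\eta Z^2T(z_0).$$

We have three moment bounds:
$$\mathbb E\{Z^2T(z_0)\}\le C\gamma,\qquad\mathbb E\{Z\eta\|G_J(z_0)\|\}^4\le Cp\eta^r\le C\gamma,\qquad\eta^{-2}\mathrm{Var}\{h(z_0)\}\le C\gamma.$$
For the first, condition on $\Xi_J$ and use Cauchy–Schwarz and Lemma A.1. The second moment of a nonnegative Gaussian quadratic form is at most three times its squared mean. The second bound follows from (A.10), and the third from Lemma A.1.

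By Markov's inequality, with probability at least $1-C\gamma$, each of
$$Z^2T(z_0),\qquad Z\eta\|G_J(z_0)\|,\qquad\eta^{-1}|h(z_0)-\mathbb Eh(z_0)|$$
is at most $10^{-4}$. On this event, (A.4) and the definition of $z_0$ give $|g(z)^{-1}-\eta|\le0.009\eta$, so $|\eta g(z)-1|\le0.01$. Writing $e_i$ for the $i$th coordinate vector, we obtain at the point $z$
$$\|\eta G-e_ie_i'\|\le\eta\|G_J\|+|\eta g-1|(1+T)+2\sqrt T+T\le0.04.$$
It follows that $\|A(z)-e_ie_i'\|\le0.1$.

Finally, $\|\eta G(z)\|^2\ge1/2$ forces the smallest singular value of $Q-zI_p$ to be at most $\eta$. Hence $|z|\le\|Q\|+\eta$, and $z$ is visited in Step 1. ∎

### A.5 Proof of Theorem 1

The claim is trivial if $\gamma>c_0$. For a unit vector $v$, put $d(v)=\min_{i,\pm}\|v\pm e_i\|$.

Let $v$ be a candidate obtained from $A=A(z)$, with eigenvalue $\lambda_1$. Let $a=\|\mathrm{off}(A)\|$, and let $A_{ii}$ be the largest diagonal entry. Weyl's inequality gives $|A_{ii}-\lambda_1|\le a$, so $\|(A-\lambda_1I_p)e_i\|\le2a$. The spectral gap then gives $\|(I_p-vv')e_i\|\le4a$, whence $d(v)^2\le32a^2$.

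Let $\mathcal S$ be the sum of $d(v)^2$ over all candidates. On $\{\Lambda\le C_0\}$ we have $\|Q\|\le C$, so the visited points lie in a fixed set of at most $C\eta^{-r}$ lattice points. Proposition 1 gives
$$\mathbb E\big[\mathcal S\,1\{\Lambda\le C_0\}\big]\le C\gamma p.$$

Call $v$ *accurate* if $d(v)\le1/6$, and say that it then *represents* the nearest axis. The number $n_1$ of inaccurate candidates is at most $36\mathcal S$. Let $n_0$ be the number of axes represented by no candidate. On the event of Proposition 2, $A(z)$ has a gap of at least $0.8$, and its leading eigenvector has a component of norm at most $1/9$ orthogonal to $e_i$. That eigenvector represents axis $i$. Hence $\mathbb En_0\le C\gamma p$.

Two accurate vectors have absolute inner product above $1/2$ if they represent the same axis, and at most $1/3$ otherwise. Thus Step 2 retains at most one representative per axis. If axis $i$ has a representative but none is retained, that representative was blocked by an inaccurate vector $v$, and $|v_i|>1/3$. A unit vector has at most nine such coordinates. Also, at most $p+n_1$ vectors are retained, so Step 3 discards at most $n_1$ of them.

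The matrix $\widehat V$ formed in Step 3 therefore represents all but at most $n_0+10n_1$ axes. Matching the remaining columns arbitrarily gives a signed permutation $\Pi$ with
$$\|\widehat V-\Pi\|_F^2\le\mathcal S+4(n_0+10n_1).$$
Since $\widehat O$ is a nearest orthogonal matrix, $\|\widehat O-\Pi\|_F\le2\|\widehat V-\Pi\|_F$. Take expectations, and use $L\le2$ and (A.3) on $\{\Lambda>C_0\}$. ∎

### A.6 Proof of Theorem 2

Now let $\xi_i$ stack all the $Nn$ coefficients $o_i'x_{k,q}$, and let $\Gamma_i$ be its covariance matrix. Let $\nabla_{il}$ denote differentiation along the rotation of $O$ with $\nabla_{il}o_i=o_l$ and $\nabla_{il}o_l=-o_i$, the data being fixed. The score in this direction is $-\xi_i'(\Gamma_i^{-1}-\Gamma_l^{-1})\xi_l$. By (A.1) and (A.2), its variance is
$$\mathrm{tr}\{\Gamma_i^{-1}(\Gamma_i-\Gamma_l)\Gamma_l^{-1}(\Gamma_i-\Gamma_l)\}\le d_{il}^2\|\Gamma_i^{-1}\|_F\|\Gamma_l^{-1}\|_F\le5Md_{il}^2.$$
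Let $f$ be a function of the data and $O$ that is bounded and has bounded derivatives in $O$. Integration by parts under Haar measure and Cauchy–Schwarz give
$$(\mathbb E\nabla_{il}f)^2\le5Md_{il}^2\,\mathbb Ef^2. \tag{A.11}$$

(i) Put $a_{ji}=\tilde o_j'o_i$ and
$$f_{il}=\sum_ja_{ji}^3a_{jl},\qquad y_i=\mathbb E\sum_ja_{ji}^4,\qquad t_{il}=3\,\mathbb E\sum_ja_{ji}^2a_{jl}^2.$$
Then $\mathbb E\nabla_{il}f_{il}=t_{il}-y_i$ for $l\ne i$. Orthogonality of $(a_{ji})$ gives $\sum_{l\ne i}t_{il}=3(1-y_i)$. It also gives $\sum_lf_{il}^2=\sum_ja_{ji}^6\le1$, so $\sum_{l\ne i}\mathbb Ef_{il}^2\le1-y_i^2$. By (A.11),
$$y_i^2H_i-6y_i(1-y_i)\le\sum_{l\ne i}\frac{(y_i-t_{il})^2}{1+5Md_{il}^2}\le1-y_i^2.$$
Hence $y_i^2H_i\le8(1-y_i)$. This implies $1-y_i\ge\min(1,H_i)/32$ and $y_i\le(8/H_i)^{1/2}$.

Since $\max_j|a_{ji}|\le(\sum_ja_{ji}^4)^{1/4}$, Jensen's inequality gives
$$\mathbb EL\ge\frac2p\sum_i(1-y_i^{1/4})\ge\frac1{2p}\sum_i(1-y_i).$$
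Both claims follow.

(ii) By projecting onto a compact convex set, we may assume that $\widetilde\Sigma$ is symmetric and bounded. Put $\mu_i=\mathbb E\,o_i'\widetilde\Sigma o_i$. Applying (A.11) to $f=o_i'\widetilde\Sigma o_l$ gives $\mathbb Ef^2\ge(\mu_i-\mu_l)^2/(5\kappa^4M)$. The risk is therefore at least
$$\frac1p\sum_i(\mu_i-s_i)^2+\frac{2p}{5\kappa^4M}\cdot\frac1p\sum_i(\mu_i-\bar\mu)^2.$$
Minimizing over $\mu$ gives the stated bound. ∎

### A.7 Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, apply Theorem 2 in model (5), conditionally on the $\theta_i$. There $d_{il}\le4|\theta_i-\theta_l|$, so
$$H_i\ge\sum_{l\ne i}Z_l,\qquad Z_l=(1+80M|\theta_i-\theta_l|^2)^{-1}.$$
Given $\theta_i$, the $Z_l$ are independent and lie in $[0,1]$. Their mean is at least
$$c\int_0^{1/2}\frac{s^{r-1}}{1+80Ms^2}\,ds\ge\frac{c\rho_r}M.$$
Since $\min(1,H_i)\ge1-\prod_l(1-Z_l)$, we obtain $\mathbb E\min(1,H_i)\ge c\min(1,\gamma_r)$.

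The conditional variance of $\sum_lZ_l$ is at most its conditional mean. Thus $H_i\to\infty$ in probability when $\gamma_r\to\infty$, and the second bound in Theorem 2(i) tends to $2$. ∎

### A.8 Proof of Theorem 3

(i) Work in the basis $\widehat O$. For a minimizing $\Pi$, the matrix $\Pi'O'\Sigma O\Pi$ is diagonal, so
$$\|\mathrm{off}(\widehat O'\Sigma\widehat O)\|_F\le2\kappa^2\|\widehat O-O\Pi\|_F.$$
The truncation in (4) cannot increase the error of a diagonal entry. Hence
$$p^{-1}\|\widehat\Sigma-\Sigma\|_F^2\le4\kappa^4L(\widehat O,O)+p^{-1}\sum_i\{\hat o_i'(\check\Sigma-\Sigma)\hat o_i\}^2.$$
Given $\mathcal V$, the odd and even days are independent, so the last term has mean at most $\Delta$. Theorem 1 bounds the first term.

(ii) Put $v=\mathbf 1/\sqrt p$, $y=\Sigma^{-1}v$ and $\hat y=\widehat\Sigma^{-1}v$. Then
$$\frac1{pR(\widehat w)}=\frac{(v'\hat y)^2}{\hat y'\Sigma\hat y}\ge2v'\hat y-\hat y'\Sigma\hat y=\frac1{pR(w^*)}-(\hat y-y)'\Sigma(\hat y-y).$$
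Since $pR(\widehat w)\le\kappa^6$, the relative excess risk is at most $\kappa^8\|\hat y-y\|^2$.

Let $E=O'(\widehat\Sigma^{-1}-\Sigma^{-1})O$. The components are exchangeable and sign-symmetric, and the estimator is equivariant. The law of $E$ is thus invariant under conjugation by signed permutations, so $\mathbb E(E^2)$ is a multiple of the identity. Therefore
$$\mathbb E\|\hat y-y\|^2=p^{-1}\mathbb E\|E\|_F^2\le p^{-1}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2,$$
and part (i) applies. ∎

### A.9 Proof of Corollary 2

Fix a unit vector $v$ and condition on $\mathcal V$. By (A.1), $v'\check\Sigma_kv$ has variance at most $C/m$. Its mean is the integral of $v'\Sigma_tv$ over day $k$, with the $s$th sampling interval weighted by
$$\pi_s=\frac n{n+1}(1-c_s),\qquad c_s=\frac1m\sum_{q\le m}\cos\frac{2\pi qs}{n+1}.$$
These weights average to one. Orthogonality of the cosines gives $(n+1)^{-1}\sum_sc_s^2\le1/m$, so $n^{-1}\sum_s|\pi_s-1|\le Cm^{-1/2}$. The squared bias is thus at most $C/m$, and $\Delta\le C/m$ in part (i).

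In part (ii) the covariance is constant within each day, so $\check\Sigma_k$ is unbiased for $\Sigma(U_k)$. Taylor's formula bounds the bias of $v'\check\Sigma v$ by $Ch^2$. Independence across days bounds its variance by $Cm^{-1}\sum_kw_k^2\le C/(Mh^d)$. Both parts now follow from Theorem 3. ∎
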